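# A Short Proof of the Five-Element Realizability Conditions for Bicubic Impedances Without Poles or Zeros on the Extended Imaginary Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Wang and Chen's characterization of the bicubic impedances, with no pole or zero on the imaginary axis or at infinity, that are realizable as five-element damper-spring-inerter networks. Both series-parallel and non-series-parallel networks are covered. First, a count of spanning-tree edges shows that a realization with two dampers has four vertices and splits into two trees, from which the configurations are read off. Then, four configurations are settled by one-line identities, four by a common quadratic equation, and two by substitution. For networks with one damper, a bridge-balance argument replaces a resultant computation and gives a closed-form condition. Finally, the original conditions are recovered. One series-parallel condition in the arXiv version of the original paper lacks an equation. The equation is supplied, and an example shows that it is needed.

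**Keywords:** Passive network synthesis, bicubic impedances, five-element networks, spanning trees, inerter

## 1 Introduction

Every rational positive-real impedance has a transformerless realization [2], and the inerter [3] makes this result available for mechanical networks. Each mechanical element adds weight and cost, so one wants to know which impedances can be realized with few elements.

For biquadratic impedances, five-element realizations were classified by Jiang and Smith [4]. For bicubic impedances, Zhang et al. [5] treated the essential-regular class, and Hughes [6] treated series-parallel networks with at most three energy storage elements and any number of resistors. Six-element series-parallel realizations of third-order admittances are studied in [7].

The closest work is that of Wang and Chen [1]. Their Theorems 2 and 3 characterize the five-element series-parallel and non-series-parallel realizability of bicubic impedances with no pole or zero on $j\mathbb R\cup\{\infty\}$. Their proof enumerates labeled graphs and excludes one bridge by factoring a resultant and a discriminant. It then solves eleven separate systems of eight or ten equations.

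This paper proves both theorems with the following simplifications.

1. A spanning-tree count (Lemma 1) reduces the enumeration to a few lines.
2. Four configurations follow from four identities, each of which gives necessity, sufficiency and the element values together (Lemma 4).
3. The four configurations described by radicals in [1] are treated by a single calculation (Lemma 2).
4. A pole-zero cancellation in a bridge forces an explicit square to vanish. This removes the resultant (Lemma 6) and determines the cancelled factor, which is left as an unknown root in [1] (Lemma 8).

The results are Theorems 1 and 2, and Section 5 converts them to the form given in [1]. A correction is needed there: Condition 1 of [1, Lemma 11] does not involve the coefficient $a_2$, and as a result [1, Theorem 2] is false as printed. All references to [1] are to its arXiv version.

The classification itself is due to Wang and Chen, and Lemmas 5 and 7 are their coefficient comparisons in normalized form. Quartets and scaling are standard devices [4]. Lemma 1 is in the spirit of Bryant's use of trees to count the order of a network [8]. Kirchhoff's tree formula is also applied to realizability questions in [9].

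## 2 Problem Formulation

Let $\mathcal Z$ be the set of functions
$$
Z(s)=\frac{a(s)}{d(s)}=\frac{a_3s^3+a_2s^2+a_1s+a_0}{d_3s^3+d_2s^2+d_1s+d_0},\qquad a_i,d_i>0,
$$
where $a$ and $d$ are coprime and have no root on $j\mathbb R$. The problem is to decide from the coefficients whether $Z\in\mathcal Z$ is the impedance of a five-element series-parallel (resp. non-series-parallel) network.

Networks are connected, have two terminals, and have positive finite element values. A damper $c$, a spring $k$ and an inerter $b$ have impedances $R$, $Ls$ and $1/(Cs)$, where $R=1/c$, $L=1/k$ and $C=b$.

## 3 Notations and Preliminaries

### 3.1 Classical Facts

Let $G$ be the graph of a network, and let $G^\circ$ be $G$ with its terminals identified.

**(F1)** (Kirchhoff; see [10].) The admittance is $\tau(G)/\tau(G^\circ)$, where $\tau$ is the sum over all spanning trees of the product of the edge admittances.

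**(F2)** (Foster [11].) The admittance of a network without dampers has a pole on $j\mathbb R\cup\{\infty\}$. Such poles of passive admittances have positive residues, so they persist under parallel connection.

**(F3)** (Seshu [12].) If a path joining the terminals, or a cut-set separating them, consists only of springs or only of inerters, then $Z$ has a pole or zero at $0$ or $\infty$. Indeed, for real $s>0$, $Z$ is at most the total impedance of the path, and $1/Z$ is at most the total admittance of the cut-set.

**(F4)** (Duffin [13].) Suppose that every element lies on a path joining the terminals. Then the network is series-parallel unless $G$, with a *port edge* added between the terminals, contains a subdivision of $K_4$.

### 3.2 Symmetries and Normalization

The *quartet* of $Z$ consists of $Z(s)$, $Z(1/s)$, $1/Z(s)$ and $1/Z(1/s)$. If a five-element network realizes the first, then the others are realized, respectively, by its frequency inverse (springs and inerters exchanged), its dual, and its graph dual (dual graph, same element types). These operations preserve $\mathcal Z$ and the property of being series-parallel.

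Replacing $Z(s)$ by $\alpha Z(\beta s)$ with $\alpha,\beta>0$ only rescales the elements. Taking $\alpha=d_3/a_3$ and $\beta=(d_0/d_3)^{1/3}$, and dividing numerator and denominator by $d_0$, gives
$$
a_3=d_3=d_0=1 .
$$
Such a $Z$ is called *normalized*. For normalized $Z$, the notations of [1] become
$$
\begin{gathered}
\mathcal B_{11}=a_1-a_0d_1,\quad \mathcal B_{12}=a_2-a_0d_2,\quad \mathcal B_{13}=1-a_0,\quad \mathcal B_{23}=d_1-a_1,\quad \mathcal B_{33}=d_2-a_2,\\
\Delta_1=a_1a_2-a_0,\qquad \Delta_2=d_1d_2-1 .
\end{gathered}
$$

### 3.3 Configurations

Write $+$ for series connection and $\parallel$ for parallel connection. Let $[z_1,\dots,z_5]$ denote the bridge with terminals $t,t'$ and internal vertices $u,u'$ whose edges are, in order, $tu$, $ut'$, $tu'$, $u't'$, $uu'$. Its graph dual is obtained by exchanging positions 2 and 3. By (F1), its impedance is $P/Q$, where
$$
\begin{aligned}
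P&=z_1z_2(z_3+z_4)+z_3z_4(z_1+z_2)+z_5(z_1+z_2)(z_3+z_4),\\
Q&=(z_1+z_3)(z_2+z_4)+z_5(z_1+z_2+z_3+z_4).
\end{aligned}\tag{1}
$$

The configurations are numbered to match the quartets of [1]. For $i=1,\dots,4$, let $N_i=R_0\parallel W_i$, where
$$
\begin{aligned}
W_1&=L_1+R+(L_2\parallel C), & W_2&=L_1+C+(L_2\parallel R),\\
W_3&=L_1+\big(C\parallel(L_2+R)\big), & W_4&=L_1+\big(R\parallel(L_2+C)\big).
\end{aligned}
$$
The others are
$$
\begin{aligned}
N_5&=(R_1+L_1)\parallel\big(R_2+(L_2\parallel C)\big), & N_6&=(R_1+L_1)\parallel\big(C+(L_2\parallel R_2)\big),\\
N_7&=[L_1,C,R_1,R_2,L_2], & N_8&=[L_1,R_1,R_2,C,L_2],\\
N_9&=[L_1,R_1,R_2,L_2,C], & N_{10}&=[L_1,R_1,C,L_2,R_2],\\
N_{11}&=[L_1,C_1,C_2,L_2,R].
\end{aligned}
$$

Put $S=R_1+R_2$ and $U=R_1R_2C$. By the series and parallel rules and by (1), each of $N_5,\dots,N_{10}$ has impedance
$$
\frac AD=\frac{\rho L_1L_2Cs^3+A_2s^2+A_1s+R_1R_2}{L_1L_2Cs^3+D_2s^2+D_1s+D_0},
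$$
with the coefficients in Table 1.

**Table 1.** Impedance coefficients.

| | $\rho$ | $A_2$ | $A_1$ | $D_2/C$ | $D_1$ | $D_0$ |
|---|---|---|---|---|---|---|
| $N_5$ | $R_2$ | $(U+L_1)L_2$ | $R_2L_1+R_1L_2$ | $SL_2$ | $L_1+L_2$ | $S$ |
| $N_6$ | $R_2$ | $(U+L_1)L_2$ | $R_2L_1+R_1L_2$ | $R_2L_1+SL_2$ | $U+L_2$ | $R_2$ |
| $N_7$ | $S$ | $UL_1$ | $S(L_1+L_2)$ | $R_2L_1+SL_2$ | $U+L_1+L_2$ | $R_1$ |
| $N_8$ | $R_2$ | $U(L_1+L_2)+L_1L_2$ | $SL_1+R_1L_2$ | $R_1L_1+SL_2$ | $U+L_1+L_2$ | $R_2$ |
| $N_9$ | $S$ | $U(L_1+L_2)+L_1L_2$ | $R_2L_1+R_1L_2$ | $R_1L_1+R_2L_2$ | $U+L_1+L_2$ | $S$ |
| $N_{10}$ | $S$ | $(U+L_1)L_2$ | $SL_1+R_1L_2$ | $SL_1+R_2L_2$ | $U+L_2$ | $S$ |

Since $a$ and $d$ are coprime cubics, such a network realizes a normalized $Z\in\mathcal Z$ if and only if
$$
\rho=1,\quad L_1L_2C=D_0,\quad R_1R_2=a_0D_0,\quad A_k=a_kD_0,\quad D_k=d_kD_0\quad(k=1,2).\tag{2}
$$

## 4 Main Results

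### 4.1 Basic Lemmas

The first lemma determines the shape of a realization.

**Lemma 1.** *Every realization of $Z\in\mathcal Z$ has at least five elements. A five-element realization has one or two dampers. If it has two, then, after frequency inversion if necessary:*

1. *it has four vertices, two springs and one inerter;*
2. *the springs form a spanning tree of $G^\circ$;*
3. *the inerter and the dampers form a spanning tree of $G$.*

*Proof.* Let there be $\nu$ vertices, $p$ springs, $q$ inerters and $r$ dampers. By (F2), $r\ge1$. The polynomials $s^p\tau(G)$ and $s^p\tau(G^\circ)$ have degree at most $p+q$, so $p+q\ge3$ by (F1).

Suppose that $p+q=3$. Then these polynomials are constant multiples of $d$ and $a$, so their constant and cubic terms are nonzero. Hence each of $G$ and $G^\circ$ has a spanning tree with all the springs and no inerter, and another with all the inerters and no spring. Spanning trees of $G^\circ$ have $\nu-2$ edges, and those of $G$ have $\nu-1$. Therefore
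$$
2\le\max\{p,q\}\le\nu-2,\qquad \nu-1\le\min\{p,q\}+r\le1+r .
$$
Thus $r\ge2$ whenever $p+q=3$, and the first two assertions follow. For five elements with $r=2$, all these inequalities are equalities. Taking $p=2$ gives statements 1–3. ∎

An element that lies on no path joining the terminals can be deleted, so a five-element realization has no such element. By (F4), it is either series-parallel or a bridge.

The next lemma treats together the four rows of Table 1 in which $D_0=\rho$.

**Table 2.** Parameters for Lemma 2.

| $i$ | $\Gamma$ | $m$ | $n$ | $h$ | $\varepsilon$ |
|---|---|---|---|---|---|
| 6 | $a_0$ | $1$ | $1+a_0$ | $1$ | 0 |
| 8 | $a_0$ | $1+a_0$ | $1+a_0$ | $a_0$ | 1 |
| 9 | a real root of $\Gamma(1-\Gamma)=a_0$ | $1-\Gamma$ | $1-\Gamma$ | $\Gamma$ | 1 |
| 10 | a real root of $\Gamma(1-\Gamma)=a_0$ | $1$ | $1-\Gamma$ | $1$ | 0 |

**Lemma 2.** *Let $i\in\{6,8,9,10\}$. A normalized $Z\in\mathcal Z$ is realizable as $N_i$ if and only if the following holds.*

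**(C$i$)** *For some $\Gamma$ in row $i$ of Table 2, the quadratic*
$$
md_2L_1^2-(a_1d_2+mn-h\Gamma)L_1+na_1=0\tag{3}
$$
*has a root $L_1\in(0,a_1/m)$ such that, with $L_2=(a_1-mL_1)/\Gamma$,*
$$
d_1=\frac{a_0}{L_1L_2}+\varepsilon L_1+L_2,\qquad a_2=L_1L_2+\frac{a_0}{L_1}+\frac{\varepsilon a_0}{L_2}.\tag{4}
$$

*The other element values are $R_1=\Gamma$, $R_2=a_0/\Gamma$ and $C=1/(L_1L_2)$.*

*Proof.* Since $D_0=\rho$, the first three equations of (2) read $\rho=1$, $L_1L_2C=1$ and $R_1R_2=a_0$. They are equivalent to the stated values of $R_1,R_2,C$, and every $\Gamma$ in Table 2 is positive. By Table 1, the other four equations are (4) and
$$
a_1=mL_1+\Gamma L_2,\qquad d_2=\frac n{L_1}+\frac h{L_2}.
$$
Eliminating $L_2$ from this pair gives (3). Positivity of $L_1$ and $L_2$ means $0<L_1<a_1/m$. ∎

### 4.2 Realizations as Five-Element Series-Parallel Networks

**Lemma 3.** *If $Z\in\mathcal Z$ has a five-element series-parallel realization, then some member of its quartet is realizable as one of $N_1,\dots,N_6$.*

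*Proof.* By duality, assume that the network is a parallel connection of branches, each of which is a single element or a series connection. Every branch contains a damper by (F2). By Lemma 1 there are two branches and two dampers, and statements 1–3 may be assumed. In particular, there are two internal vertices.

*Case 1: one branch is a single damper.* Contracting this damper in statement 3 shows that the inerter and the other damper form a spanning tree of $G^\circ$, as the springs do. So if two elements of the other branch are parallel in $G^\circ$, exactly one of them is a spring. That branch has four elements and two internal vertices, so its form is
$$
X+X'+(Y\parallel Y')\qquad\text{or}\qquad X+\big(Y\parallel(Y'+Y'')\big).
$$
In the first form, exactly one of $Y,Y'$ is a spring, which gives $W_1$ or $W_2$. In the second, exactly one of $X,Y$ is a spring. If it is $X$, the branch is $W_3$ or $W_4$. If it is $Y$, the classical equivalence (see [14])
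$$
L_1s\parallel(L_2s+w)=\mu L_2s+(\mu L_1s\parallel\mu^2w),\qquad \mu=\frac{L_1}{L_1+L_2},
$$
converts the branch to $W_1$ or $W_2$.

*Case 2: the branches have two and three elements.* Each branch has exactly one internal vertex, and this vertex meets a spring by statement 2. So one branch is $R_1+L_1$, and the other is $X+(Y\parallel Y')$ with one element of each type. By statement 3, the inerter and the damper are not parallel. This gives $N_5$ or $N_6$. ∎

**Lemma 4.** *For $i=1,\dots,4$, a normalized $Z\in\mathcal Z$ is realizable as $N_i$ if and only if (C$i$) holds:*

- **(C1)** $\mathcal B_{13}>0$, $\ \mathcal B_{12}=\mathcal B_{23}=0$, $\ \Delta_1>0$;
- **(C2)** $\mathcal B_{13}=0$, $\ a_0\mathcal B_{33}=a_1\mathcal B_{23}>0$, $\ \Delta_1>0$;
- **(C3)** $\mathcal B_{33}\Delta_1=a_2\mathcal B_{13}>0$, $\ a_2\mathcal B_{33}=\mathcal B_{23}>0$;
- **(C4)** $\mathcal B_{13}\Delta_1=a_1^2\mathcal B_{23}>0$, $\ a_1\mathcal B_{33}=\mathcal B_{13}>0$.

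*Proof.* The impedance of $W_i$ has a pole at infinity, so a realization has $R_0=Z(\infty)=1$. The question is therefore whether $W_i$ realizes $a/(d-a)$, where
$$
d-a=\mathcal B_{33}s^2+\mathcal B_{23}s+\mathcal B_{13}.
$$
Every monic cubic $a$ with positive coefficients satisfies
$$
\begin{aligned}
\frac{a}{a_2s^2+a_0}&=\frac s{a_2}+1+\frac{\Delta_1/a_2}{a_2s+a_0/s},\\
\frac{a}{a_1s^2+a_0s}&=\frac s{a_1}+\frac1s+\frac{\Delta_1/a_1}{a_1+a_0/s},\\
\frac{a}{s^2+a_2s+\Delta_1/a_2}&=s+\frac{a_0/a_2}{s+(\Delta_1/a_2)/(s+a_2)},\\
\frac{a}{s^2+(\Delta_1/a_1)s+a_1}&=s+\frac{a_0/a_1}{1+(\Delta_1/a_1)/(s+a_1/s)}.
\end{aligned}
$$
Call the denominators on the left $e_1,\dots,e_4$. For $\lambda,\Delta_1>0$, the $i$th identity displays $a/(\lambda e_i)$ as the impedance of $W_i$, with the following values.

| $i$ | $\lambda L_1$ | $\lambda L_2$ | $\lambda R$ | $C/\lambda$ |
|---|---|---|---|---|
| 1 | $1/a_2$ | $\Delta_1/(a_0a_2)$ | $1$ | $a_2^2/\Delta_1$ |
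| 2 | $1/a_1$ | $\Delta_1/(a_0a_1)$ | $\Delta_1/a_1^2$ | $1$ |
| 3 | $1$ | $a_0/\Delta_1$ | $a_0a_2/\Delta_1$ | $a_2/a_0$ |
| 4 | $1$ | $a_0/\Delta_1$ | $a_0/a_1$ | $\Delta_1/(a_0a_1)$ |

All positive element values arise in this way. Indeed, each row can be solved for positive $\lambda$, $a_0$, $\Delta_1$ and one of $a_1,a_2$, and the other is then fixed by $a_1a_2=a_0+\Delta_1$.

Since $a/(d-a)$ is in lowest terms, $W_i$ realizes it if and only if $\Delta_1>0$ and $d-a$ is a positive multiple of $e_i$. This is (C$i$); for $i=1$, use $a_2\mathcal B_{13}-a_0\mathcal B_{33}=\mathcal B_{12}$. ∎

**Lemma 5.** *A normalized $Z\in\mathcal Z$ is realizable as $N_5$ if and only if*

**(C5)** $\ \Delta_2=d_2^2\mathcal B_{12}\mathcal B_{13}>0$ *and* $a_0d_2^2\mathcal B_{12}=a_1d_2-1>0$.

*Proof.* The equations of (2) other than those for $a_1$ and $d_1$ are
$$
R_2=1,\quad L_1L_2C=1+R_1,\quad a_0=\frac{R_1}{1+R_1},\quad d_2=L_2C,\quad a_2=a_0d_2+\frac1C .
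$$
They have a positive solution exactly when $\mathcal B_{12},\mathcal B_{13}>0$, namely
$$
R_1=\frac{a_0}{\mathcal B_{13}},\quad R_2=1,\quad L_1=\frac1{d_2\mathcal B_{13}},\quad L_2=d_2\mathcal B_{12},\quad C=\frac1{\mathcal B_{12}}.
$$
The two remaining equations are $d_1=1/d_2+\mathcal B_{13}L_2$ and $a_1=1/d_2+a_0L_2$, which are the equalities in (C5). ∎

Combining Lemmas 2–5 gives the first main result.

**Theorem 1.** *A function $Z\in\mathcal Z$ is realizable as a five-element series-parallel network if and only if some member of its quartet, after normalization, satisfies one of (C1)–(C6).*

*Proof.* By Section 3.2 and Lemma 3, such a realization exists exactly when some normalized member of the quartet is realizable as one of $N_1,\dots,N_6$. Apply Lemmas 2, 4 and 5. ∎

### 4.3 Realizations as Five-Element Non-Series-Parallel Networks

The derivative of an impedance with respect to a branch impedance is classically the square of a current ratio. For the bridge, expanding (1) gives
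$$
Q\frac{\partial P}{\partial z_4}-P\frac{\partial Q}{\partial z_4}=(z_1z_2+z_2z_3+z_2z_5+z_1z_5)^2,\tag{5}
$$
$$
Q\frac{\partial P}{\partial z_5}-P\frac{\partial Q}{\partial z_5}=(z_1z_4-z_2z_3)^2.\tag{6}
$$
Both squares vanish wherever $P=Q=0$.

**Lemma 6.** *If $Z\in\mathcal Z$ is realized by a five-element bridge, then some member of its quartet is realizable as one of $N_7,\dots,N_{11}$.*

*Proof.* Suppose that there are two dampers. By Lemma 1, one may assume that the port edge and two springs form a spanning tree of $K_4$ whose complement is also a tree. The complement of a star is a triangle, so this tree is a path. Up to the symmetries of the bridge, there are two possibilities.

- The port edge is the middle edge, and the springs are in positions 1 and 4. The inerter is in position 5, giving $N_9$, or in one of the symmetric positions 2 and 3, giving $N_{10}$.
- The port edge is an end edge, and the springs are in positions 1 and 5. The inerter is in position 2, 3 or 4, giving $N_7$, its graph dual, or $N_8$.

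Now suppose that there is one damper. If it is in position 5, then (F3) forces adjacent arms to have different types, which gives $N_{11}$.

Otherwise, place the damper in position 4 by symmetry. Apply (F3) to the paths $\{1,2\}$ and $\{3,5,2\}$ and to the cut-set $\{1,3\}$. Up to inversion, the bridge is then $[L_1,C_1,C_2,R,L_2]$. Here $s^2P$ and $s^2Q$ are polynomials, and $s^2Q$ has degree four and a nonzero constant term. Since $d$ is cubic, their greatest common divisor is linear, so $P=Q=0$ at some real $s_0\ne0$. At $s_0$, the numbers $z_1,z_2,z_3,z_5$ all have the sign of $s_0$. The square in (5) is therefore nonzero, a contradiction. ∎

**Lemma 7.** *A normalized $Z\in\mathcal Z$ is realizable as $N_7$ if and only if*

**(C7)** $\ \mathcal B_{13}>0$, $\ \mathcal B_{23}>0$, *and* $\mathcal B_{13}(a_2d_2-\mathcal B_{23})=a_2^2=\mathcal B_{13}\mathcal B_{23}\Delta_1$.

*Proof.* The system (2) is equivalent to
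$$
R_1+R_2=1,\quad R_2=a_0,\quad d_1-a_1=a_0C,\quad a_2=a_0CL_1,\quad L_1L_2C=R_1,
$$
together with $a_1R_1=L_1+L_2$ and $d_2=a_2/R_1+1/L_1$. The five displayed equations have a positive solution exactly when $\mathcal B_{13},\mathcal B_{23}>0$, namely
$$
R_1=\mathcal B_{13},\quad R_2=a_0,\quad L_1=\frac{a_2}{\mathcal B_{23}},\quad L_2=\frac{a_0\mathcal B_{13}}{a_2},\quad C=\frac{\mathcal B_{23}}{a_0}.
$$
The other two equations then become the equalities in (C7). ∎

**Lemma 8.** *A normalized $Z\in\mathcal Z$ is realizable as $N_{11}$ if and only if*

**(C11)** $\ a_0=1$ *and* $(1+a_1)(1+d_1)=(1+a_2)(1+d_2)=a_1+a_2+d_1+d_2\ge4$.

*Proof.* The polynomial $C_1C_2s^2Q$ is a quartic with positive coefficients and constant term 1. So $N_{11}$ realizes $Z$ if and only if $C_1C_2s^2(P,Q)=(Ts+1)(a,d)$ for some $T>0$. By (1), this means $R=a_0=1$ and
$$
\begin{gathered}
L_1L_2C_1C_2=T,\qquad L_1+L_2=T+a_1,\qquad C_1+C_2=T+d_1,\\
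L_1L_2(C_1+C_2)=a_2T+1,\qquad C_1C_2(L_1+L_2)=d_2T+1,\\
L_1C_1+L_2C_2=a_1T+a_2,\qquad L_1C_2+L_2C_1=d_1T+d_2 .
\end{gathered}\tag{7}
$$

*Necessity.* At $s=-1/T$, identity (6) gives $z_1z_4=z_2z_3$, that is, $L_1L_2C_1C_2=T^4$. Hence $T=1$. Put
$$
\sigma=(L_1+L_2)(C_1+C_2)=(1+a_1)(1+d_1).
$$
Multiplying the equations in the second line of (7) gives $\sigma=(1+a_2)(1+d_2)$. Adding those in the third line gives $\sigma=a_1+a_2+d_1+d_2$. Finally, $\sigma\ge4\sqrt{L_1L_2C_1C_2}=4$.

*Sufficiency.* Let $\sigma$ be the common value in (C11), and put
$$
\kappa=\frac{1+a_1}{1+d_2}=\frac{1+a_2}{1+d_1},\qquad X=(1+a_1)(1+d_2),\qquad Y=(1+a_2)(1+d_1).
$$
Let $L_1,L_2$ be the roots of $y^2-(1+a_1)y+\kappa$, and let $C_1,C_2$ be the roots of $y^2-(1+d_1)y+1/\kappa$. Then the first two lines of (7) hold with $T=1$. The two discriminants are $\kappa(X-4)$ and $(Y-4)/\kappa$.

The numbers $2+a_1+a_2$ and $2+d_1+d_2$ have sum $\sigma+4$ and product $X+Y+2\sigma$. Since $XY=\sigma^2$,
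$$
(a_1+a_2-d_1-d_2)^2=\sigma^2+16-4(X+Y)=(X-4)(Y-4).
$$
Together with $XY\ge16$, this gives $X,Y\ge4$. So all four roots are real and positive, and they can be ordered so that
$$
(L_1-L_2)(C_1-C_2)=a_1+a_2-d_1-d_2 .
$$
Combining this with $(L_1+L_2)(C_1+C_2)=\sigma$ gives the third line of (7). ∎

Combining Lemmas 2 and 6–8 gives the second main result.

**Theorem 2.** *A function $Z\in\mathcal Z$ is realizable as a five-element non-series-parallel network if and only if some member of its quartet, after normalization, satisfies one of (C7)–(C11).*

*Proof.* Such a network is a bridge, as noted after Lemma 1. By Section 3.2 and Lemma 6, it exists exactly when some normalized member of the quartet is realizable as one of $N_7,\dots,N_{11}$. Apply Lemmas 2, 7 and 8. ∎

## 5 Recovery of the Conditions of Wang and Chen

Theorems 1 and 2 solve the problem of Section 2. This section only translates them into the formulas of [1], whose symbols are used. The equation missing from Condition 1 of [1, Lemma 11] is, without normalization,
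$$
(a_3d_0+a_0d_3)\,\zeta_1^2-a_0d_0(a_3d_1+a_1d_3)\,\zeta_1+a_0^2a_2d_0^2d_3=0.\tag{8}
$$

**Theorem 3** ([1, Theorems 2 and 3], corrected). *Add (8) to Condition 1 of [1, Lemma 11], and add its quartet images to Conditions 2–4. Then $Z\in\mathcal Z$ is realizable as a five-element series-parallel (resp. non-series-parallel) network if and only if one of the conditions in Lemmas 6–11 (resp. Lemmas 13–17) of [1] holds.*

*Proof.* The printed conditions and (8) are homogeneous under the scalings of Section 3.2, so $Z$ may be normalized. In each lemma of [1], the later conditions are quartet images of the first (of the first two in [1, Lemma 14]). Fewer than four images are listed for $N_8,\dots,N_{11}$. Nothing is lost, because these bridges are their own graph duals and $N_{11}$ is also its own inverse. It remains to match the first conditions with realizability as the corresponding $N_i$.

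*Lemmas 6–10 and 13 of [1].* The first conditions of Lemmas 7–10 and 13 there are literally (C2)–(C5) and (C7). Lemma 6 there merges the images of (C1) by writing $\mathcal B_{13}\neq0$. This is valid because $\mathcal B_{12}=\mathcal B_{23}=0$ is invariant under the quartet and implies $\Delta_1=a_0\Delta_2$, while inversion reverses the sign of $\mathcal B_{13}$.

*Lemma 11 of [1].* For $N_6$, put $\zeta_1=a_0L_2$. The equations for $a_1$ and $d_1$ in (2) give
$$
L_1=a_1-\zeta_1,\qquad C=(a_0d_1-\zeta_1)/a_0^2,
$$
so positivity means $0<\zeta_1<\min\{a_1,a_0d_1\}$. Three equations remain. The equation $d_2=C(a_1+L_2)$ is the printed quadratic, whose roots define $\zeta_1$. The equation $L_1L_2C=1$ is the printed cubic. The equation $a_2=(a_0C+L_1)L_2$ is (8).

*Lemma 14 of [1].* For $N_8$, put $\Lambda=C$. The equations for $a_1$ and $d_1$ give
$$
L_1=\mathcal B_{11}+a_0^2\Lambda,\qquad L_2=d_1-a_0\Lambda-L_1 .
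$$
The two printed cubics are $\Lambda L_1L_2=1$ and $a_2=a_0\Lambda(d_1-a_0\Lambda)+1/\Lambda$. Given these, positivity means $a_0^2\Lambda>\max\{0,-\mathcal B_{11}\}$, and the equation for $d_2$ is $\mathcal B_{33}=1/L_1-1/\Lambda$, that is,
$$
a_0^2\mathcal B_{33}\Lambda^2-(1-a_0^2-\mathcal B_{11}\mathcal B_{33})\Lambda+\mathcal B_{11}=0 .
$$
If $\mathcal B_{33}\ne0$, its roots are the printed $\Lambda_{1b}$. If $\mathcal B_{33}=0$, then $a_0\ne1$, since otherwise $\mathcal B_{11}=0$ and $a=d$. In that case $L_1=\Lambda=\mathcal B_{11}/(1-a_0^2)=\Lambda_{1a}$, and positivity means $\mathcal B_{11}\mathcal B_{13}>0$.

*Lemmas 15 and 16 of [1].* These are (C9) and (C10), with $\Gamma_1=\Gamma$ and with $\Phi_1$ (resp. $\Psi_1$) equal to the root $L_1$ of (3). The printed inequalities say that $\Gamma$ and $L_1$ are real and that $0<L_1<a_1/m$. For $N_9$, the printed equations are (4) multiplied by $\Gamma^4L_1L_2$. For $N_{10}$, they are the two equations in (4) multiplied by $\Gamma^2L_1L_2$ and $\Gamma L_1$, respectively.

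*Lemma 17 of [1].* The requirement $a_0=1$ is $\mathcal B_{13}=0$. The first five equations of (7) prescribe the sums and products of $L_1,L_2$ and of $C_1,C_2$. They are consistent exactly when
$$
T(T+a_1)(T+d_1)=(a_2T+1)(d_2T+1),
$$
which is the printed cubic. The printed quadratics have these two pairs as roots, and the printed inequalities say that their discriminants are nonnegative. The last two printed equations are the third line of (7). ∎

## 6 Numerical Examples

**Example 1.** Equation (8) cannot be omitted. Let
$$
Z(s)=\frac{s^3+\frac14s^2+2s+1}{s^3+3s^2+2s+1}.
$$
The polynomials are coprime because $d-a=\frac{11}4s^2$ and $a(0)\neq0$. They have no imaginary roots because $\Delta_1=-\frac12$ and $\Delta_2=5$ are nonzero. Thus $Z\in\mathcal Z$.

The printed Condition 1 of [1, Lemma 11] has discriminant $4$ and requires
$$
0<\zeta_1<2,\qquad \zeta_1^2-1=0,\qquad \zeta_1^3-4\zeta_1^2+4\zeta_1-1=0 .
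$$
It holds with $\zeta_1=1$. However, $\Delta_1<0$, so $a$ has roots in the open right half-plane by the Routh–Hurwitz criterion, and no passive network realizes $Z$. Equation (8) would require $a_2=2$. With that value, $N_6$ realizes $Z$ with all element values equal to 1.

**Example 2.** The impedance $(16s^3+8s^2+13s+2)/(8s^3+13s^2+2s+1)$ from [1, Appendix D] normalizes to $a_0=a_2=d_1=1$ and $a_1=d_2=13/4$. Condition (C11) holds with common value $17/2$. Lemma 8 gives the normalized values $L_1=4$, $L_2=1/4$ and $C_1=C_2=R=1$.

## 7 Conclusion

For bicubic impedances with no pole or zero on $j\mathbb R\cup\{\infty\}$, both five-element realizability theorems of Wang and Chen have been proved, with one missing equation supplied. The configurations with two dampers come from a pair of complementary spanning trees. The case of one damper is decided by the real root at which the numerator and denominator cancel. Every condition comes with explicit element values.
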